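# Sharper Kraft inequalities for constrained sequences, and a partial converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study which codeword lengths are possible for a binary code that only has to be decodable on the sequences allowed by an irreducible transition graph. Dalai and Leonardi proved the necessary condition $\rho(\mathbf Q)\le1$, where $\mathbf Q$ is the adjacency matrix weighted by the numbers $2^{-l_i}$. We strengthen it to $\rho(\mathbf Q)\le xe^{1-x}$. Here $x=\min\{1,\mu2^{-I}\}$, and $\mu$ and $I$ are the mean length and the one-step mutual information of the Markov chain associated with $\mathbf Q$. This is a special case of a redundancy bound that is optimal for every $x$.

For a random graph on $n$ symbols with density $p\ge n^{-1/2}$, and codewords of at least $(\frac12+\varepsilon)\log n+\log\frac1p$ bits, we find the asymptotically exact condition. With high probability, $\rho(\mathbf Q)\le(1+o(1))p$ is necessary and $\rho(\mathbf Q)\le(1-o(1))p$ is sufficient.

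For arbitrary graphs we give a sufficient condition based on the weights $2^{-sl_i}$ with $s<1/2$. It applies when the lengths are large, are not too spread out, and leave a small fraction of the words of each length unused. It fails for $s>1/2$.

## I. Introduction

By the theorems of Kraft and McMillan ([1], [2]), a uniquely decodable binary code with lengths $l_1,\dots,l_n$ exists exactly when the Kraft sum $K=\sum_i2^{-l_i}$ is at most 1. The situation changes when some symbols cannot follow others.

Let $\mathbf A$ be the adjacency matrix of the transition graph, so that $A_{ij}=1$ if $j$ may follow $i$ and $A_{ij}=0$ otherwise. A *path* is a nonempty finite sequence of symbols, with any first symbol, that uses only allowed transitions. A code assigns to each symbol a nonempty binary word. We call it *uniquely decodable* for the graph if different paths always give different concatenations. Dalai and Leonardi ([3]) showed that such a code can have $K>1$. They also proved that, when $\mathbf A$ is irreducible, it must satisfy

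$$\rho(\mathbf Q)\le 1,\qquad Q_{ij}=A_{ij}2^{-l_i},\tag{1}$$

where $\rho$ denotes the spectral radius.

Condition (1) is not sufficient, and the problem of finding an exact condition was left open in [3] and [4]. More recently, Merhav ([5]) obtained the analogous inequality for lossless finite-state encoders, together with a uniform bound on the powers of the matrix in the irreducible case. The threshold there is again 1. Can it be lowered? Where does the true threshold lie for a typical graph? And what conditions on the lengths guarantee a code when $K>1$?

The aim of this paper is to address these three questions.

- For every irreducible graph we prove an inequality that implies (1). It is strictly stronger whenever consecutive symbols of the associated chain share more than $\log\mu$ bits, where $\mu$ is the mean codeword length (Theorem 1).
- For random graphs of density $p\ge n^{-1/2}$ and codewords that are not too short, we show that the threshold is asymptotically $p$ rather than 1 (Theorem 2 and Corollary 1).
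- For large lengths of moderate spread, we show that a graph that is sparse in a suitable sense allows almost all the words of every length to be used at once (Theorem 3).

Logarithms are in base 2. We write $n_l$ for the number of symbols of length $l$, and $l_{\min},l_{\max}$ for the extreme lengths. A word has *period* $d$ if any two of its bits at distance $d$ agree. For a stationary Markov chain $X_1,X_2,\dots$ on the symbols we set

$$\mu=E[l_{X_1}],\qquad \mathcal H=H(X_2|X_1),\qquad I=I(X_1;X_2),$$

so that $H(X_1,\dots,X_k)=I+k\mathcal H$.

## II. Two Markov chain examples

Take six symbols divided into two groups of three, and suppose that the source alternates between the groups. Assign the lengths $1,2,2$ within each group. Then $\rho(\mathbf Q)=1$ and $n_l\le2^l$ for every $l$. Nevertheless no code exists, because six paths have total length 2. A decoder that knew the current group would have no difficulty, but the lengths leave no room for this extra bit.

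How much information of this kind can a code carry? The next example suggests the answer. It uses markers in the spirit of Gilbert's synchronizing prefixes ([6]).

Let $Z$ be the set of $w$-bit words with no period at most $w/2$, so that $|Z|=(1-o(1))2^w$ as $w\to\infty$. Let $\sigma$ be a cyclic permutation of $Z$, and fix $a>0$. The symbols, which are their own codewords, are the words $zy$ such that

- $z\in Z$ and $0\le|y|\le a2^w$;
- the only occurrence of $\sigma(z)$ in $y\,\sigma(z)$ is the final one.

We call $z$ the class of $zy$. A symbol of class $z$ may be followed by any symbol of class $\sigma(z)$, and by no other. The graph is irreducible. The code is uniquely decodable: after reading $z$, the decoder cuts just before the first occurrence of $\sigma(z)$ in the remaining string, or at the end if there is none.

To count the symbols we need a standard waiting time estimate (see [7] for the exact theory). In a sequence of fair bits, let $\tau$ be the number of bits preceding the first occurrence of $z\in Z$. Put $f_z(t)=P(\tau=t)$ and $F_z(t)=P(\tau\ge t)$.

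The event $\tau\ge t-w+1$ is independent of an occurrence at offset $t$. Given that occurrence, an earlier overlapping one has probability at most $\sum_{d>w/2}2^{-d}$. Moreover $0\le F_z(t-w+1)-F_z(t)\le w2^{-w}$. Hence $2^wf_z(t)=F_z(t)+o(1)$. Inserting this in $F_z(t+1)=F_z(t)-f_z(t)$ gives $F_z(t)=(1-2^{-w})^t+o(1)$, and so

$$2^wf_z(t)=e^{-t/2^w}+o(1),$$

uniformly in $z$ and $t$. The class $z$ contains exactly $2^{w+t}f_{\sigma(z)}(t)$ symbols with $|y|=t$.

Now fix $x\in(0,1]$ and put $\kappa=1/x-1$. Let the source start in a uniformly chosen class. Whenever it is in class $z$, let it choose the symbol $zy$ with probability $2^{-|zy|}e^{-\kappa|y|/2^w}/C_z$, where $C_z$ is the normalizing constant. This is a stationary Markov chain with

$$I=\log|Z|,\qquad \mathcal H-\mu=\kappa\,2^{-w}E|y|\,\log e+E\log C_z .$$

As $w\to\infty$ we have, uniformly in $z$,

$$C_z\to\int_0^ae^{-u/x}\,du,\qquad 2^{-w}E|y|\to\frac{\int_0^aue^{-u/x}\,du}{\int_0^ae^{-u/x}\,du}.\tag{2}$$

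Both limits tend to $x$ as $a\to\infty$, and $\mu=w+E|y|$. We thus obtain a sequence of sources and uniquely decodable codes for which

$$\mu2^{-I}\to x,\qquad 2^{\mathcal H-\mu}\to xe^{1-x}.\tag{3}$$

These codes carry about $\log\mu$ bits of state at a vanishing cost in rate, and they pay a definite price for more. We show next that this price cannot be reduced.

## III. A sharper inequality for every graph

The proof of (1) in [3] follows Karush ([8]). It considers the paths of $k$ symbols and lets $k$ grow, which erases the contribution of $I$. We use instead a path with a random number of symbols, and apply to it the entropy estimate behind the Alon–Orlitsky bound for one-to-one codes ([9]).

The link with $\mathbf Q$ is a construction that goes back to Shannon ([10]). If $\mathbf A$ is irreducible, $\mathbf Q$ has a positive right eigenvector $\mathbf v$ with eigenvalue $\rho(\mathbf Q)$. The *associated chain* is the stationary Markov chain with transition probabilities

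$$P^*_{ij}=\frac{Q_{ij}v_j}{\rho(\mathbf Q)\,v_i}.$$

It depends only on the graph and on the lengths.

**Theorem 1.** *Let $l_1,\dots,l_n$ be the lengths of a uniquely decodable code for an irreducible graph. Every stationary Markov chain that uses only allowed transitions satisfies*

$$2^{\mathcal H-\mu}\le xe^{1-x},\qquad x=\min\{1,\mu2^{-I}\}.\tag{4}$$

*In particular, if $x$ is computed for the associated chain, then*

$$\rho(\mathbf Q)\le xe^{1-x}.\tag{5}$$

*Proof.* Fix $0<q<1$. Let $T$ be independent of the chain, with $P(T=k)=q(1-q)^{k-1}$ for $k\ge1$. Let $Y$ be the encoding of the path $X_1\cdots X_T$. By unique decodability $Y$ determines this path, including $T$. Therefore

$$H(Y)=H(T)+I+\frac{\mathcal H}{q}=\log\frac1q-\frac{1-q}{q}\log(1-q)+I+\frac{\mathcal H}q .$$

The length $|Y|$ has mean $\mu/q$. A positive integer random variable with mean $m$ has entropy at most that of the geometric law with the same mean, which is at most $\log(em)$. Hence

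$$H(Y)=H(|Y|)+H\big(Y\,\big|\,|Y|\big)\le\log\frac{e\mu}{q}+\frac\mu q .$$

Comparing the two expressions and multiplying by $q$, we find

$$\mathcal H-\mu\le q\log(e\mu2^{-I})+(1-q)\log(1-q).$$

If $x=1$, let $q\to0$. If $x<1$, take $q=1-x$, for which the right hand side equals $\log x+(1-x)\log e$. This proves (4).

For the associated chain, $-\log P^*_{ij}=l_i+\log\rho(\mathbf Q)+\log v_i-\log v_j$ on every allowed transition. Taking expectations and using stationarity gives $\mathcal H=\mu+\log\rho(\mathbf Q)$, and (5) follows. ∎

Since $xe^{1-x}<1$ for $x<1$, inequality (5) is strictly stronger than (1) when $I>\log\mu$, and it coincides with (1) otherwise. For the six symbols of Section II we have $I=1$ and $\mu=3/2$. Thus (5) requires $\rho(\mathbf Q)\le\frac34e^{1/4}<0.97$, and it excludes those lengths.

By (3), the function $xe^{1-x}$ in (4) is optimal at every $x\in(0,1]$.

The special case (5) is optimal up to a factor of at most $e$. To see this, take $\kappa=0$ in the marker example. The source is then the associated chain, since $v_i$ is proportional to $2^{-l_i}$ within each class. By (2), $\rho(\mathbf Q)\to1-e^{-a}$ and $\mu2^{-I}\to1-a/(e^a-1)$. The second limit takes every value in $(0,1)$ and never exceeds the first, while $xe^{1-x}\le ex$.

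Theorem 1 also limits the effect discovered in [3], where the expected length $k\mu$ stays below the block entropy $I+k\mathcal H$ for every $k$. By (4), this forces $\mu=\mathcal H$ and $x=1$, so the gain is at most $\log\mu$ bits. The four-symbol examples of [3] gain $0.5$ bits, against a bound of $\log\frac32\approx0.585$.

## IV. The threshold for typical graphs

The graph of the marker example was designed together with its code. We now ask what happens for a graph with no special structure. Let $G(n,p)$ be the random graph in which each of the $n^2$ transitions is allowed independently with probability $p$. For $p=1/2$ this is the uniform distribution on all transition graphs. The code may be chosen after the graph is known.

For long codewords one expects $\rho(\mathbf Q)\approx pK$, so that (1) permits Kraft sums up to about $1/p$. We show that the classic bound $K\le1$ reappears instead. The idea is that a Kraft sum above 1 creates very many ambiguous strings, spread over many different transitions. The probability that the graph forbids all of them is then small enough for a union bound over all codes.

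We use Janson's inequality in the following form ([11, Th. 2.14]). Let a random subset of a finite set contain each element independently, and let $E_y$ be the event that it contains a given set $S_y$. Put $\nu=\sum_yP(E_y)$ and $\Delta=\sum P(E_y\cap E_{y'})$. The last sum runs over the ordered pairs with $S_y\cap S_{y'}\ne\emptyset$, including $y=y'$. Then the probability that no $E_y$ occurs is at most $\exp(-\nu^2/(2\Delta))$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge2$ and $0<p\le1$. With probability at least $1-1/n$, every uniquely decodable code for $G(n,p)$ satisfies*

$$\sum_{i:\ \lambda\le l_i\le\Lambda}2^{-l_i}\le1+C\,\frac{(\log\lambda)^2}{\lambda}\tag{6}$$

*for all integers $\lambda,\Lambda$ such that*

$$C\le\lambda\le\Lambda\le(2-\varepsilon)\lambda-2\log\frac1p-\log\log n.\tag{7}$$

*Proof.* Fix $\lambda,\Lambda$ as in (7). By taking $C$ large we may assume that $\lambda$ is large in terms of $\varepsilon$. Set

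$$k=\Big\lfloor\frac{\varepsilon\lambda}{4\log\lambda}\Big\rfloor,\qquad r=2(k-1),\qquad M=(2\lambda)^k,\qquad q=\frac pr .$$

From (7) we get $\Lambda\le2\lambda$ and $2^\lambda q^2\ge2^{\varepsilon\lambda}/r^2\ge1$.

A *partial code* assigns distinct words with lengths in $[\lambda,\Lambda]$ to some of the symbols. Each word is given to at most one symbol, so there are at most $(n+1)^{2^{\Lambda+1}}\le n^{2^{\Lambda+2}}$ partial codes. Call a partial code *heavy* if its Kraft sum is at least $(4k\lambda)^{1/k}$. We fix a heavy partial code and bound the probability that it distinguishes all the paths on its symbols.

*Step 1: many strings have two parsings.* Consider all $k$-tuples of codewords, ignoring the graph. The sum of $2^{-\text{total length}}$ over these tuples is at least $4k\lambda$, and the total length takes at most $2k\lambda$ values. Hence, for some $m$, at least $2^{m+1}$ tuples have total length $m$.

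Call the list of the $k$ lengths of a tuple its *pattern*. There are at most $M$ patterns, and a string has at most one parsing with a given pattern. So at least $2^m/M$ strings of length $m$ have two or more parsings. Consequently there are two different patterns, and a set $\mathcal Y\subseteq\{0,1\}^m$ with

$$|\mathcal Y|\ge2^m/M^3,$$

such that every $y\in\mathcal Y$ can be parsed with both patterns.

The two parsings of $y$ use $k-1$ transitions each. List them in order as $e_1(y),\dots,e_r(y)$, with repetitions allowed. The transition $e_j(y)$ determines the bits of $y$ in an interval $B_j$. This interval consists of two consecutive blocks of one of the patterns, and it does not depend on $y$. If all $r$ transitions are allowed, then two different paths are encoded as $y$.

*Step 2: one of these strings survives.* Let $G_1,\dots,G_r$ be independent copies of $G(n,q)$. Their union has density at most $p$, so we may construct $G(n,p)$ to contain it. Let $E_y$ be the event that $e_j(y)\in G_j$ for every $j$. We apply Janson's inequality with $S_y=\{(j,e_j(y)):1\le j\le r\}$, so that $\nu=|\mathcal Y|q^r$.

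For two strings $y,y'$ let $J=\{j:e_j(y)=e_j(y')\}$. Then $P(E_y\cap E_{y'})=q^{2r-|J|}$. Suppose that $J\neq\emptyset$ and put $t=\lceil|J|/2\rceil$. At least $t$ indices of $J$ belong to the same pattern. Their intervals cover at least $t+1$ blocks of that pattern, hence at least $(t+1)\lambda$ bits, and $y'$ agrees with $y$ on these bits.

For given $y$ and $J$, the contribution to $\Delta$ is therefore at most

$$2^{m-(t+1)\lambda}q^{2r-2t}=2^{m-\lambda}q^{2r}(2^\lambda q^2)^{-t}\le 2^mq^{2r}(2^\lambda q)^{-2}.$$

Summing over $y$ and $J$, and then using (7), we obtain

$$\frac{\nu^2}{2\Delta}\ge\frac{(2^\lambda p)^2}{2^{r+1}r^2M^3}\ge\frac{2^{\Lambda+\varepsilon\lambda}\log n}{2^{r+1}r^2M^3}\ge2^{\Lambda+3}\log n .$$

The last step holds because $\log(2^{r+1}r^2M^3)=(\frac34+o(1))\varepsilon\lambda$. So the fixed partial code is uniquely decodable with probability at most $n^{-2^{\Lambda+3}}$.

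*Step 3: the union bound.* The probability that some heavy partial code is uniquely decodable, for some pair $\lambda,\Lambda$ satisfying (7), is at most

$$\sum_{\Lambda\ge1}\Lambda\, n^{2^{\Lambda+2}}\,n^{-2^{\Lambda+3}}\le\frac1n .$$

The symbols with lengths in $[\lambda,\Lambda]$ of a uniquely decodable code form a uniquely decodable partial code. Outside the event above, their Kraft sum is thus less than $(4k\lambda)^{1/k}=1+O_\varepsilon((\log\lambda)^2/\lambda)$. ∎

Codewords much longer than $\log n$ contribute little to the Kraft sum. This lets us remove the upper end of the range, and obtain a condition that is asymptotically both necessary and sufficient.

**Corollary 1.** *Fix $\varepsilon\in(0,\frac12]$, let $p=p(n)\ge n^{-1/2}$, and put $\lambda_n=(\frac12+\varepsilon)\log n+\log\frac1p$. There are numbers $\delta_n=O_\varepsilon((\log\log n)^2/\log n)$ such that, with probability tending to 1, the following statements hold for $G(n,p)$.*

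*a) Every uniquely decodable code satisfies $\sum_{i:\,l_i\ge\lambda_n}2^{-l_i}\le1+\delta_n$.*

*b) For every length vector with $l_{\min}\ge\lambda_n$, a uniquely decodable code exists if $\rho(\mathbf Q)\le(1-\delta_n)p$, and exists only if $\rho(\mathbf Q)\le(1+\delta_n)p$.*

*Proof.* Take $\lambda=\lceil\lambda_n\rceil$ and $\Lambda=\lfloor(1+\varepsilon)\log n\rfloor$. Since $\lambda\le\frac32\log n+1$, for large $n$ either $\lambda>\Lambda$ or (7) holds with $\varepsilon/2$ in place of $\varepsilon$. The codewords longer than $\Lambda$ contribute at most $n^{-\varepsilon}$ to the sum. So a) follows from Theorem 2.

For b), let $\mathbf J$ be the all-ones matrix. The entries of $\mathbf A-p\mathbf J$ are independent, centred and bounded by 1. Hence its operator norm is at most $c\sqrt n$ with probability tending to 1, for an absolute constant $c$ ([12, Th. 4.4.5]). With $\mathbf D=\operatorname{diag}(2^{-l_i/2})$, the matrix $\mathbf Q=\mathbf D^2\mathbf A$ is similar to

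$$\mathbf{DAD}=p\,\mathbf{DJD}+\mathbf D(\mathbf A-p\mathbf J)\mathbf D .$$

The first term is symmetric of rank one, with nonzero eigenvalue $pK$. The second has norm at most $\eta=c\sqrt n\,2^{-\lambda_n}=cpn^{-\varepsilon}$.

Multiply the second term by a parameter increasing from 0 to 1. By the Bauer–Fike theorem, all the eigenvalues stay within distance $\eta$ of $\{0,pK\}$. If $pK>2\eta$, then by continuity one of them stays within distance $\eta$ of $pK$. In every case,

$$|\rho(\mathbf Q)-pK|\le2cpn^{-\varepsilon}.$$

After enlarging $\delta_n$, necessity follows from a). Conversely, $\rho(\mathbf Q)\le(1-\delta_n)p$ implies $K\le1$, and then a prefix-free code exists. ∎

Thus, for all but a vanishing fraction of the graphs on $n$ symbols, and for codewords of at least $0.51\log n$ bits, the correct constant in (1) is asymptotically $1/2$.

Some restriction on short codewords is unavoidable. Fix $p\in(0,1)$ and let $L=\lfloor\frac12\log n\rfloor$. Give all the $L$-bit words, which we call letters, to the first $2^L$ symbols. Let $U$ and $V$ be the sets of letters beginning with 0 and with 1. Let $F\subseteq U\times V$ be the set of pairs whose transition is forbidden. With probability tending to 1, $|F|=(\frac{1-p}4+o(1))4^L$.

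Set one pair of $F$ aside, and use each of the other pairs as the $2L$-bit codeword of a further symbol. Encode the remaining symbols by the pair set aside, followed by distinct strings of letters of $V$ of one common positive length. The long codewords then form a prefix-free set, and each begins with a pair of $F$.

If an encoded string begins with $uv\in F$, its first codeword must be long. Otherwise the second codeword would begin with $v\in V$, so it would be the letter $v$, and the transition would be forbidden. If the string does not begin with a pair of $F$, its first codeword is a letter. So the code is uniquely decodable, while its Kraft sum over $[L,2L]$ tends to $1+\frac{1-p}4$.

It follows that $2-\varepsilon$ cannot be replaced by $2+\varepsilon$ in (7), and that $\frac12+\varepsilon$ cannot be replaced by $\frac12-\varepsilon$ in Corollary 1.

## V. Sufficiency and the exponent one half

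Condition (7) requires $p>2^{-\lambda/2}$. We now show that on sparser graphs, random or not, the classic Kraft inequality can be violated by a large factor. The relevant hypothesis is

$$\sum_jA_{ij}2^{-sl_j}\le1\qquad\text{for every }i.\tag{8}$$

For $s=1$ this is the classic Kraft inequality for the successors of each symbol, and it implies (1). For $s<1/2$, and large lengths of moderate spread, it makes the obvious requirement $n_l\le2^l$ almost sufficient.

**Theorem 3.** *Let $0<s<1/2$ and $\delta=(1-2s)/40$. There is $L_0=L_0(s)$ with the following property. Suppose that a graph and a length vector satisfy (8), that $L=l_{\min}\ge L_0$ and $l_{\max}\le2^{\delta L}$, and that*

$$n_l\le(1-2^{-\delta L})\,2^l\qquad\text{for every }l.$$

*Then there is a uniquely decodable code for the graph with exactly these lengths.*

Choosing the codewords at random may leave some collisions, and changing the codewords involved may create new ones. We therefore draw the possible replacements in advance, and count collisions as if all of them were in use.

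*Proof.* Throughout, $L$ is large in terms of $s$. Let $c_i(t)$ be the number of paths that start with $i$ and whose other symbols have total length $t$. We have $c_i(0)=1$, and $c_i(t)=\sum_jA_{ij}c_j(t-l_j)$ for $t>0$, where $c_j$ vanishes at negative arguments. By (8) and induction,

$$c_i(t)\le2^{st}.\tag{9}$$

*Step 1: candidates.* Put $h=\lceil\delta L\rceil$ and $d=2^{h+1}$. Each symbol $i$ has $d+1$ *candidates* $(i,0),\dots,(i,d)$. Each candidate receives a random word of length $l_i$, as follows.

- The candidate $(i,0)$ is *primary*. For each $l$, the primary candidates of length $l$ receive distinct words, chosen uniformly among the $m_l=(1-2^{-h})2^l\ge n_l$ words that do not begin with $0^h$.
- The other candidates are *reserves*. A reserve of length $l$ receives $0^h$, then $l-1$ written with $h$ bits, then $l-2h$ fair bits.

These choices are independent, apart from the distinctness of primary words. Any $j$ primary candidates of length $l$ take prescribed values with probability at most

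$$\frac1{m_l(m_l-1)\cdots(m_l-j+1)}\le\Big(\frac e{m_l}\Big)^j\le(2e\,2^{-l})^j .$$

A reserve takes a prescribed value with probability at most $2^{2h-l}$. Since $2e\le2^{2h}$, we obtain the following comparison.

$(*)$ An event that involves at most $g$ candidates has probability at most $2^{2hg}$ times the probability it would have if all their bits were independent and fair.

With probability tending to 1 as $L\to\infty$, the reserves also have the following property.

$(**)$ For every $l$, any $j\le2^{l-2h-2}$ symbols of length $l$ have together at least $j$ different reserve words.

Indeed, if this fails, all the $dj$ reserves of some $j$ symbols lie in some set of $j$ words. For given $l$ and $j$ this has probability at most $2^{2lj}4^{-dj}\le2^{-2lj}$, because $d\ge2l$. The sum over $j\ge1$ and $l\ge L$ tends to 0.

*Step 2: witnesses of a collision.* A *labelled path* is a path with a candidate chosen at each position. It spells the concatenation of the words of these candidates. Call a symbol $i$ *bad* if two labelled paths $u,v$ spell the same string, where $v$ starts with $(i,0)$ and $u$ starts with a candidate of a strictly shorter symbol.

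Let $i$ be bad, with length $l$, and let the first symbol of $u$ have length $l-y$, where $y\ge1$. Cut $u$ and $v$ at their first common boundary after the start. Then no two occurrences of candidates start at the same bit, except for the two initial ones, which are different candidates.

Call an occurrence *new* if its candidate has no occurrence that starts earlier, in either $u$ or $v$. Let $b$ be the largest integer such that each of the bits $1,\dots,b$ is covered by a new occurrence. Then $b\ge l$. By maximality, a new occurrence that starts at or before bit $b$ also ends at or before bit $b$.

Let $u'$ and $v'$ be the longest initial subpaths of $u$ and $v$ having at most $b$ bits. Both are nonempty, and at least one has exactly $b$ bits. If the other is shorter, it is followed by an occurrence $o$ that covers bits $b$ and $b+1$. This occurrence is not new, and its candidate already appears in $u'$ or $v'$.

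We call any triple $(u',v',o)$ with the properties just described a *witness*, where $o$ may be absent. These properties concern only the candidates and their lengths, not the random words. A witness is *realized* if its two sides agree in the first $b$ bits.

This agreement is a system of $b$ equations. Each equates two different bit variables, and one of the two belongs to a new occurrence, so it appears in no earlier equation. If all the bits were independent and fair, a witness would thus be realized with probability exactly $2^{-b}$.

*Step 3: few symbols are bad.* Fix $l$, and put $D=b-(l-y)\ge y$.

Suppose first that $D<L/2$. Then $u'$ and $v'$ consist of one candidate each, so $b=l$ and $y=D$. The second occurrence in $u$ is $o$, which repeats one of the two initial candidates. Since $o$ extends beyond bit $b$, the path $v$ also has a second occurrence. It starts at bit $b+1$, so it is not new, and it too repeats one of the two initial candidates.

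The two initial words have the same first $L$ bits. This $L$-bit word therefore occurs at both offsets $l-y$ and $l$, so it has period $y<L/2$. At most $2^{l+1-L/2}$ words of length $l$ begin with such a word. As primary words are distinct, this case accounts for at most $2^{l+1-L/2}\le2^{l-8\delta L}$ bad symbols of length $l$.

Now fix $D\ge L/2$ and $y$. By (9), there are at most $2^{l-y}(D+1)2^{sD}$ choices for the path underlying $u'$, and at most $2^l(D+1)2^{sD}$ for the path underlying $v'$. Together they have at most $2+2D/L\le g$ positions, where $g=6D/L$. The candidates and $o$ can then be chosen in at most $(d+1)^g2^g\le2^{(h+3)g}$ ways.

By $(*)$, each of these witnesses is realized with probability at most $2^{2hg}2^{-(l-y+D)}$. The expected number of realized witnesses is thus at most

$$2^l(D+1)^2\,2^{-(1-2s)D+18(h+1)D/L}\le2^l(D+1)^2\,2^{-20\delta D}.$$

Here we used $1-2s=40\delta$ and $18(h+1)/L\le20\delta$. The sum over $1\le y\le D$ and $D\ge L/2$ is at most $2^{l-8\delta L}$.

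Combining the two cases, the expected number of bad symbols of length $l$ is at most $2^{l+1-8\delta L}$. There are at most $2^h$ lengths. By Markov's inequality, the probability that some length $l$ has more than $2^{l-2h-2}$ bad symbols is at most $2^{3h+3-8\delta L}$, which tends to 0.

*Step 4: the code.* Fix an outcome in which $(**)$ holds and each length $l$ has at most $2^{l-2h-2}$ bad symbols. By Hall's marriage theorem, we can give each bad symbol one of its reserve words so that these words are distinct. Give every other symbol its primary word.

Suppose that two different paths have the same encoding. After removing their common initial symbols, we may assume that their first symbols differ.

If the encoded string begins with $0^h$, both first codewords are reserve words. The next $h$ bits show that they have the same length, so they are equal, which is a contradiction. Otherwise both first codewords are primary. Being distinct prefixes of one string, they have different lengths. The symbol with the longer word is then bad, so it did not receive its primary word. This is again a contradiction. ∎

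For example, take $n_l=2^{l-1}$ for $L\le l\le2L$, and any graph in which each symbol has at most $2^{0.49L}$ successors. For large $L$, Theorem 3 gives a code with $K=(L+1)/2$, which is of order $\log n$. This is the largest possible order. Indeed, $n_l\le2^l$ implies

$$K\le1+\log n,\tag{10}$$

since each length up to $\log n$ contributes at most 1, and all the longer words together contribute at most 1.

Theorem 2 now shows that the exponent $1/2$ is critical.

**Proposition 1.** *Let $1/2<s\le1$. For all large $L$ there are an irreducible graph and a length vector satisfying (8), with $l_{\min}=L$, $l_{\max}\le2L$ and $n_l\le2^{l-1}$, such that the lengths $l_i'$ of any uniquely decodable code for the graph satisfy*

$$\max_i\,(l_i'-l_i)\ge\log\log n-O_s(1).$$

*Proof.* Choose $\gamma\in(1-s,\frac12)$. Then choose $\alpha\in(0,1)$ so small that $(1-s)(1+\alpha)<\gamma$ and $\frac{1+\alpha}2+\gamma<1$. Take $2^{l-1}$ symbols of each length $l\in[L,(1+\alpha)L]$, so that $\log n=(1+\alpha)L+O(1)$. Draw the graph from $G(n,p)$ with $p=2^{-\gamma L}\ge n^{-1/2}$.

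The graph is reducible with probability at most $\sum_{0<j<n}\binom nj(1-p)^{j(n-j)}$, which tends to 0. By the Chernoff bound, with probability tending to 1 every symbol has at most $p2^l$ successors of each length $l$, that is, twice the expected number. The sums in (8) are then at most

$$\theta=(L+1)\,2^{((1-s)(1+\alpha)-\gamma)L},$$

which tends to 0 exponentially in $L$.

Choose $\varepsilon$ so small that $\lambda_n\le L-3$ for large $L$. Fix a graph that has the properties above and satisfies Corollary 1a). Consider a uniquely decodable code with $l_i'\le l_i+c$ for all $i$. Fewer than $2^{L-2}$ of its codewords are shorter than $\lambda_n$. So, for each $l$, at least $2^{l-2}$ of the symbols with $l_i=l$ have $l_i'\ge\lambda_n$. There are at least $\alpha L$ values of $l$, and Corollary 1a) gives $\alpha L\,2^{-c-2}\le2$. Hence $c\ge\log(\alpha L)-3$. ∎

This lower bound is exact up to the additive constant. By (10), adding $\lceil\log(1+\log n)\rceil$ bits to every length allows a prefix-free code whenever $n_l\le2^l$ for all $l$.

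In the other direction, Theorem 3 shows that the coefficient 2 of $\log\frac1p$ in (7) cannot be reduced. Take $2^{l-1}$ symbols of each length $l=L,L+1,L+2$, and let $p=2^{-\gamma L}$ with $\frac12<\gamma<1$. By the same Chernoff bound, (8) holds with probability tending to 1 for any fixed $s\in(1-\gamma,\frac12)$. So there is a code with $K=3/2$. With a coefficient below 2, the range $[L,L+2]$ would satisfy (7) for $\gamma$ close to $\frac12$ and $\varepsilon$ small, and (6) would be false.

## VI. Some final remarks

It is useful to compare the arguments behind the different necessary conditions. Both (1) and Theorem 1 rest only on the fact that at most $2^m$ paths can have total length $m$. As noted in [4], this places (1) close to Shannon's formula for the capacity of a noiseless channel ([10]). The inequality of [5] is obtained by the same kind of counting.

Theorem 2 cannot be obtained in this way. In the examples of Proposition 1, the number of paths of total length $m$ is at most $2^m\big(\frac12+K\sum_{k\ge1}\theta^k\big)<2^m$ for every $m$, and $\rho(\mathbf Q)\le\theta$ tends to 0. Every counting condition holds, and still no code exists. The obstacle is that the encoding must be formed by concatenating fixed words. This separates the present setting from that of arbitrary injective maps on paths, which Della Fiore ([13]) has studied for one of the sources of [3]. Codes under local and sofic constraints have also been studied by algebraic methods, for which we refer to [14] and [15].

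The exponent $1/2$ is a birthday threshold. A similar transition occurs in Gromov's density model of random groups (see Ollivier [16]). The treatment of repeated candidates in Theorem 3 was suggested by the treatment of repeated relators there.

Some questions remain open. We have not obtained an exact criterion valid for all graphs and all lengths. We do not know whether the factor of at most $e$ left in (5) can be removed, or what happens in Theorem 3 at $s=1/2$. Finally, the term $\frac12\log n$ in Corollary 1 is optimal for constant $p<1$, but we do not know the best lower limit on the lengths when $p$ decreases as a power of $n$.
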